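# Sharp smoothness thresholds for learning treatment regimes from survival data with an instrumental variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary instrumental variable can identify the survival probability under a treatment regime despite unmeasured confounding. Xia, Zhan and Zhang bounded the error of a doubly robust estimator of this probability, for a fixed regime, by products of nuisance errors. We construct a polynomial-time estimator whose bias involves only the part of each nuisance error that fine piecewise polynomials cannot represent. The bound is uniform over linear regimes and needs no Donsker condition. With $p$ covariates, an unknown bounded covariate density, and four nuisance functions of arbitrary Hölder smoothness, the problem is governed by one explicit index $\sigma$. The minimax error is of order $n^{-1/2}$ if $\sigma\ge p/2$, and is $n^{-\sigma/p}\exp\{-\Theta(\sqrt{\log n})\}$ otherwise. For equally smooth nuisance functions, this halves the smoothness required by the product bound, and no further reduction is possible. The regime itself has a lower threshold: under a quadratic growth condition and for $p\ge3$, it can be learned at the cube-root rate if and only if $\sigma\ge p/3$.

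## 1 Introduction

A treatment that prolongs life for some patients may harm others, so it is natural to look for the rule that maximizes the probability of surviving to a given time. Methods for right-censored data usually assume that every confounder has been recorded (Jiang et al., 2017). This is doubtful when patients decide whether to take the treatment offered to them.

An instrumental variable (IV) provides an alternative. Building on the identification result of Wang and Tchetgen Tchetgen (2018), Cui and Tchetgen Tchetgen (2021) and Qiu et al. (2021) learned regimes from uncensored outcomes. Xia, Zhan and Zhang (2022) treated survival outcomes. Their Theorem 2 states that, for a given regime and under a Donsker condition, a doubly robust estimator has an asymptotically normal error term plus a remainder bounded by products of nuisance errors. Related first-order methods cover complier survival effects (Lee et al., 2023) and recurrent events (Kundu et al., 2026). If every nuisance function has smoothness $s_0$ in $p$ covariates, a product bound gives the root-$n$ rate only when $s_0\ge p/2$.

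More is known without censoring or an IV. For a mean with outcomes missing at random, average smoothness $p/4$ is the threshold (Robins et al., 2008, 2009). Liu et al. (2017) reach it by higher-order influence functions without smoothness of the covariate density, and Zhang et al. (2026) extend such estimators to general treatment models. Newey and Robins (2018) and McClean et al. (2024) reach it for certain functionals by fitting two nuisance functions on separate samples. A rough covariate density is now known to slow estimation in several regression problems (Aronow and Lopatto, 2026; Hou and Li, 2026; Park, 2026). These results do not cover our target, a ratio involving four nuisance functions, two of which depend on time.

This article makes three contributions. First, we prove an expansion that is uniform over regimes, in which each nuisance error is replaced by its residual from piecewise polynomial approximation. Second, we determine the minimax rate for every combination of the four smoothness indices, including the exact condition for root-$n$ estimation. Third, we find the smoothness at which the optimal regime can be learned at the cube-root rate, the rate that Xia et al. suggested and left open.

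Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their limits. Appendix A proves the upper bounds and Appendix B the lower bounds.

## 2 Methodology

Let $L$ be a vector of $p$ covariates, $Z$ a binary IV, $A$ a binary treatment and $U$ an unmeasured confounder. Write $T^*(z,a)$ and $T^*(a)$ for counterfactual survival times, $T=T^*(A)$ for the survival time, and $C$ for the censoring time. We observe $n$ independent copies of $O=(L,W)$, where $W=(Z,A,\tilde T,\Delta)$, $\tilde T=\min(T,C)$ and $\Delta=I\{T\le C\}$. Put
$$N(s)=\Delta I\{\tilde T\le s\},\qquad N_C(s)=(1-\Delta)I\{\tilde T\le s\},\qquad Y(s)=I\{\tilde T\ge s\}.$$

For a unit vector $\eta$, let $d_\eta(x)=I\{(1,x^\top)\eta\ge0\}$. Fix $t>0$. The value of this regime is $S^*(t;\eta)=P\{T^*(d_\eta(L))>t\}$, and $\eta^{opt}$ denotes a maximizer.

The nuisance functions are $f(z|x)=P(Z=z|L=x)$, $\pi(a|z,x)=P(A=a|Z=z,L=x)$, $S_T(s|z,x,a)=P(T\ge s|z,x,a)$ and $S_C(s|z,x,a)=P(C\ge s|z,x,a)$. Let $\delta(x)=\pi(1|1,x)-\pi(1|0,x)$. We use the identifying assumptions of Xia et al.

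**A1:** $T^*(a)\perp C\mid Z,L,A$.

**A2:** $T^*(z,a)\perp (Z,A)\mid L,U$.

**A3:** $Z$ and $A$ are dependent given $L$.

**A4:** $T^*(z,a)=T^*(a)$.

**A5:** $Z\perp U\mid L$.

**A6:** $0<f(1|L)<1$.

**A7:** $P(A=1|Z=1,L,U)-P(A=1|Z=0,L,U)=\delta(L)$.

### 2.1 A linear form of the doubly robust score

We describe the construction for treatment 1. For treatment 0, recode $(Z,A)$ as $(1-Z,1-A)$, which leaves $\delta$ unchanged. Suppressing $x$, write
$$f_z=f(z|x),\quad \pi_z=\pi(1|z,x),\quad S_z(s)=S_T(s|z,x,1)=e^{-\Lambda_z(s)},\quad G_z(s)=S_C(s|z,x,1).$$
The survival time is continuous throughout. By A2, A4 and A5,
$$\pi_zS_z(t)=E[P(A=1|Z=z,L,U)\,P\{T^*(1)>t|L,U\}\mid L=x].$$
Subtracting the two equations and using A7 gives the known identity
$$\gamma^\circ(x):=P\{T^*(1)>t\mid L=x\}=\{\pi_1S_1(t)-\pi_0S_0(t)\}/\delta. \tag{1}$$

We now write the problem as a pair of linear equations in two spaces.

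- $\mathbb U$ consists of $u=(\gamma,\mu,\nu_1,\nu_0)$, where $\gamma,\mu$ are numbers and the $\nu_z$ are finite signed measures on $(0,t]$. Its norm is the sum of the absolute values and total variations.
- $\mathbb V$ consists of $v=(\alpha_1,\alpha_0,\beta_1,\beta_0)$, where the $\alpha_z$ are numbers and the $\beta_z$ are bounded left-continuous functions on $(0,t]$. Its norm is the largest of the absolute values and supremum norms.

The spaces are paired by $\langle v,u\rangle=\alpha_1\gamma+\alpha_0\mu+\sum_z\int\beta_z\,d\nu_z$. Each norm is the supremum of the pairing over the unit ball of the other space.

For a number $a$ and a measure $\nu$, let $[a,\nu]_Z=(Za,(1-Z)a,Z\nu,(1-Z)\nu)$. Define $r(W)=[A,\,A\,dN]_Z$ and
$$B(W)u=\Big[A\gamma+\mu+A\nu_Z(0,t],\ \ A\{Y(s)\nu_Z(ds)+\nu_Z(s,t]\,dN(s)\}\Big]_Z .$$
This operator has norm at most 3. Its transpose is
$$B(W)^\top v=(A\alpha_Z,\alpha_Z,Z\chi,(1-Z)\chi),\qquad \chi(s)=A\Big\{\alpha_Z+Y(s)\beta_Z(s)+\int_{(0,s)}\beta_Z\,dN\Big\}.$$
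With $\iota=(1,0,0,0)\in\mathbb V$, the score is
$$\psi(W;u,v)=\langle\iota,u\rangle+\langle v,r(W)-B(W)u\rangle .$$
The true values $u^\circ(x)$ and $v^\circ(x)$ are given by (1) and
$$\mu^\circ=\pi_z\{S_z(t)-\gamma^\circ\},\quad \nu_z^\circ(ds)=\frac{S_z(t)}{S_z(s)}d\Lambda_z(s),\quad \alpha_z^\circ=\frac{2z-1}{f_z\delta},\quad \beta_z^\circ=-\frac{\alpha_z^\circ}{G_z}. \tag{2}$$
By (1), $\mu^\circ$ does not depend on $z$. At these values the score is the usual IV score with an augmented censoring correction:
$$\psi^\circ=\gamma^\circ+\frac{2Z-1}{f_Z\delta}\Big[AS_Z(t)\Big\{1-\int_0^t\frac{dN-Y\,d\Lambda_Z}{S_ZG_Z}\Big\}-A\gamma^\circ-\mu^\circ\Big].$$

Let $B_x=E\{B(W)|L=x\}$. Lemma 1 in Appendix A shows that
$$B_xu^\circ(x)=E\{r(W)|L=x\},\qquad B_x^\top v^\circ(x)=\iota. \tag{3}$$
Consequently
$$E\{\psi(W;u,v)|L=x\}-\gamma^\circ(x)=-\langle v-v^\circ(x),B_x\{u-u^\circ(x)\}\rangle. \tag{4}$$
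This is an operator version of the mixed bias property of Rotnitzky et al. (2021).

### 2.2 A multilevel doubly robust estimator

By (4), if $u$ and $v$ are fitted on independent samples, the bias of the score depends only on the biases of the two fits. This observation is due to Newey and Robins (2018). We make both biases small by solving (3) iteratively, with fresh data at every step and no matrix inversion. The iteration moves from coarse to fine partitions, as in multigrid methods (Brandt, 1977). Using independent observations to estimate a polynomial approximation of an inverse is also the idea behind Liu et al. (2017) and Kong and Valiant (2018).

Let $L$ take values in $[0,1]^p$ and put $k=\lfloor p/2\rfloor$. Let $\mathcal P_\ell$ denote the functions that are polynomials of degree at most $k$ on each dyadic cube $Q$ of side $2^{-\ell}$. Their coefficients may lie in $\mathbb R$, $\mathbb U$ or $\mathbb V$. Let $b_Q$ be a polynomial basis that is orthonormal under the uniform distribution on $Q$. The projection $\Pi_\ell$ onto $\mathcal P_\ell$ has kernel
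$$\Pi_\ell(x,x')=2^{p\ell}\sum_Q I\{x,x'\in Q\}\,b_Q(x)^\top b_Q(x').$$

Choose a final resolution $h=4^{-m}$, a step size $\kappa$ and an integer $J$. Step $j=1,\dots,mJ$ works at level $\ell_j=m+\lceil j/J\rceil$, with batches of size
$$n_j=\lfloor 2^{-(2m-\ell_j)/2}\,n/(16J)\rfloor .$$
These sizes sum to less than $0.22n$.

Split the sample into four folds of nearly equal size. The first supplies starting values $u^{(0)},v^{(0)}$, for example by inserting working models into (2). Zero starting values are also allowed. Let $\mathbb P_j$ and $\mathbb P_j'$ be averages over disjoint batches from the second and third folds, respectively. Set
$$\begin{aligned}
u^{(j)}(x)&=u^{(j-1)}(x)+\kappa\,\mathbb P_j\big[\Pi_{\ell_j}(x,L)\{r(W)-B(W)u^{(j-1)}(L)\}\big],\\
v^{(j)}(x)&=v^{(j-1)}(x)+\kappa\,\mathbb P'_j\big[\Pi_{\ell_j}(x,L)\{\iota-B(W)^\top v^{(j-1)}(L)\}\big].
\end{aligned} \tag{5}$$
Each subject $i$ in the fourth fold receives the score $\hat\psi_{1,i}=\psi\{W_i;u^{(mJ)}(L_i),v^{(mJ)}(L_i)\}$. Rotating the folds gives every subject a score, and recoding gives $\hat\psi_{0,i}$. The estimator is
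$$\hat S_M(t;\eta)=\frac1n\sum_{i=1}^n\big[d_\eta(L_i)\hat\psi_{1,i}+\{1-d_\eta(L_i)\}\hat\psi_{0,i}\big]. \tag{6}$$

### 2.3 Computational aspect

The scores do not depend on $\eta$, so they are computed once. With zero starting values, every measure in (5) is supported on observed times, and every function of time is a step function with jumps at observed times. The iterates are needed only at the $n$ observed covariate values. Each step therefore costs $O(n^2)$ operations, and there are $O(\log n)$ steps for the choices of $h$ below. Maximizing (6) is a weighted linear classification problem. We write $\hat\eta$ for a maximizer.

## 3 Asymptotic properties

Fix $K_0>1$ and consider the following conditions.

**C1:** $L$ has a density $g$ on $[0,1]^p$ with $K_0^{-1}\le g\le K_0$.

**C2:** The functions $f$, $\pi$, $\delta$, $S_T(t|\cdot)$ and $S_C(t|\cdot)$ are at least $K_0^{-1}$, and $S_T$ is continuous in time.

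**C3:** $\pi(a|z,x)$ is continuous in $x$.

**C4:** The starting values have norm at most a fixed constant at every $x$.

Take $\kappa=1/(2K_0)$ and any fixed $J\ge J_0(K_0,p)$, where $J_0$ is defined after Lemma 2. The letters $K$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line.

For a function $\phi$ with values in a normed space, let $\|\phi\|_q$ be the Lebesgue $L_q$ norm of $x\mapsto\|\phi(x)\|$. With $\vartheta=4^{-(k+1)}$, define
$$e_q(\phi)=\vartheta^m\|\phi\|_q+\sum_{\ell=m+1}^{2m}\vartheta^{2m-\ell}\|\phi-\Pi_\ell\phi\|_q .$$
This measures how much of $\phi$ is left after piecewise polynomial approximation at resolutions near $h$. Let $e_\gamma,e_\nu,e_\alpha,e_\beta$ be $e_2$ applied to the starting errors in $(\gamma,\mu)$, $(\nu_1,\nu_0)$, $(\alpha_1,\alpha_0)$ and $(\beta_1,\beta_0)$, respectively, each maximized over treatments and rotations. Let $e_+$ be their sum.

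Let $\psi_1^\circ,\psi_0^\circ$ be the true scores for the two treatments, and put
$$\Psi_\eta=d_\eta(L)\psi_1^\circ+\{1-d_\eta(L)\}\psi_0^\circ,\qquad \mathbb W(\eta)=\frac1n\sum_{i=1}^n\Psi_\eta(O_i)-S^*(t;\eta).$$
Thus $\mathbb W$ is the mean-zero error of an oracle that knows every nuisance function.

**Theorem 1.** *Assume A1–A7 and C1–C4. Let $h\to0$ with $h\ge n^{-2}$, and put $\omega=1/(nh^p)$. Then*
$$\sup_\eta|\hat S_M(t;\eta)-S^*(t;\eta)-\mathbb W(\eta)|=O_p(\mathcal R_n),$$
*where*
$$\mathcal R_n=e_\alpha(e_\gamma+e_\nu)+e_\beta e_\nu+n^{-1/2}(e_++\omega^{1/2})\exp\{K\log^2(1+\omega)\}.$$
*For nonrandom starting values, the supremum has expectation at most $K\mathcal R_n$ for large $n$. This holds uniformly over laws sharing the constants in C1, C2 and C4 and a modulus of continuity in C3.*

Two consequences explain the gain. Suppose that $nh^p\to\infty$.

First, $e_2(\phi)\le K\|\phi\|_2$. If the starting values come from consistent working models that satisfy the bounds in C2, then (2) gives
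$$\mathcal R_n\le K\{(\varepsilon_f+\varepsilon_\pi)(\varepsilon_\pi+\varepsilon_T)+\varepsilon_T\varepsilon_C\}+o_p(n^{-1/2}).$$
Here the $\varepsilon$'s are the $L_2$ errors of the four models, using total variation in time for the cumulative hazard of $T$ and the supremum in time for $S_C$. So the estimator retains a product bound.

Second, $e_2(\phi)\to0$ for every continuous $\phi$. Suppose that one of $u^{(0)},v^{(0)}$ has $L_2$ error $O_p(n^{-1/2})$, while the error of the other converges in $L_2$ to a continuous function, not necessarily zero. Then $\mathcal R_n=o_p(n^{-1/2})$. The estimator matches the oracle even though one set of working models is wrong.

Working models are not needed for the remaining results. The Hölder norm of order $s_0>0$ bounds all derivatives up to order $\lceil s_0\rceil-1$, together with the Hölder constant, of exponent $s_0-\lceil s_0\rceil+1$, of the highest ones. Fix $s_f,s_\pi,s_T,s_C>0$. Let $\mathcal H$ be the set of laws satisfying A1–A7, C1, C2 and the following condition.

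**C3\*:** $T$ has a conditional hazard $\lambda_T$. As functions of $x$, the functions $f$, $\pi$, $\lambda_T(s|\cdot)$ and $S_C(s|\cdot)$ have Hölder norms at most $K_0$, of orders $s_f,s_\pi,s_T,s_C$ respectively, for all $z,a$ and $s\le t$.

The covariate density need not be smooth, and neither $\lambda_T$ nor $S_C$ need be continuous in time. Define
$$\sigma=\min\{s_f+s_\pi,\ \ s_f+s_T,\ \ 2s_\pi,\ \ s_\pi+s_T,\ \ s_T+s_C\}. \tag{7}$$

**Theorem 2.** *With zero starting values, the following hold uniformly over $\mathcal H$ for large $n$.*

*(1) If $\sigma>p/2$ and $nh^p\asymp\log n$, then $E\sup_\eta|\hat S_M-S^*-\mathbb W|=o(n^{-1/2})$.*

*(2) If $\sigma\ge p/2$ and $nh^p\asymp1$, then $E\sup_\eta|\hat S_M-S^*|\le Kn^{-1/2}$.*

*(3) If $\sigma<p/2$ and $nh^p\asymp\exp(-c_0\sqrt{\log n})$ for a small enough $c_0>0$, then*
$$E\sup_\eta|\hat S_M-S^*|\le Kn^{-\sigma/p}\exp(-c\sqrt{\log n}).$$

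The choice of $h$ in part (1) does not use the smoothness indices. The next theorem shows that the rates cannot be improved, even for one regime.

**Theorem 3.** *Let $K_0$ be sufficiently large in terms of $p$, $t$ and the smoothness indices, and fix $\eta$. For large $n$, every estimator $\tilde S$ satisfies*
$$\sup_{P\in\mathcal H}P\Big[|\tilde S-S^*(t;\eta)|\ge c\max\big\{n^{-1/2},\ n^{-\sigma/p}e^{-K\sqrt{\log n}}\big\}\Big]\ge\frac14 .$$

Hence root-$n$ estimation over $\mathcal H$ is possible if and only if $\sigma\ge p/2$.

For comparison, insert the usual nonparametric rates $n^{-s_j/(2s_j+p)}$ into a product bound. The result is $O(n^{-1/2})$ only if every pair in (7) has *geometric* mean at least $p/2$. Theorem 2 needs each pair to have *arithmetic* mean at least $p/4$. Table 1 gives the case of equal smoothness.

**Table 1.** Guarantees when all four smoothness indices equal $s_0$.

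| | Root-$n$ rate | Error when $s_0<p/4$ | Regimes |
|---|---|---|---|
| Product bound of Xia et al. | needs $s_0\ge p/2$ | at best $n^{-2s_0/(2s_0+p)}$ | one |
| Theorem 2 | holds for $s_0\ge p/4$ | $n^{-2s_0/p}e^{-c\sqrt{\log n}}$ | all at once |
| Lower bound, Theorem 3 | impossible for $s_0<p/4$ | $n^{-2s_0/p}e^{-K\sqrt{\log n}}$ | any one |

The last theorem concerns the estimated regime. Let $\mathcal H_2$ consist of the laws in $\mathcal H$ for which
$$S^*(t;\eta^{opt})-S^*(t;\eta)\ge K_0^{-1}\|\eta-\eta^{opt}\|^2\quad\text{for all unit }\eta. \tag{8}$$
Quadratic growth of this kind underlies cube-root asymptotics (Kim and Pollard, 1990). Cheng and Yang (2024) apply that theory to linear regimes without unmeasured confounding.

**Theorem 4.** *Use zero starting values.*

*(1) In the setting of Theorem 2(1), if $\eta^{opt}$ is unique, then*
$$\sqrt n\{\hat S_M(t;\hat\eta)-S^*(t;\eta^{opt})\}\to N(0,\operatorname{Var}\Psi_{\eta^{opt}})\quad\text{in distribution}.$$

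*(2) Let $nh^p\asymp1$ and $\tau_n=n^{-1/3}+n^{-\sigma/p}$. Uniformly over $\mathcal H_2$,*
$$\|\hat\eta-\eta^{opt}\|=O_p(\tau_n),\qquad S^*(t;\eta^{opt})-S^*(t;\hat\eta)=O_p(\tau_n^2).$$

*(3) Let $p\ge2$ and let $K_0$ be sufficiently large. For large $n$, every estimator $\tilde\eta$ satisfies*
$$\sup_{P\in\mathcal H_2}P\big[\|\tilde\eta-\eta^{opt}\|\ge n^{-\sigma/\{p-1+\min(\sigma,1)\}-o(1)}\big]\ge\frac14 .$$

If $p\ge3$ and $\sigma<p/3$, then $\sigma/\{p-1+\min(\sigma,1)\}<1/3$. So, for $p\ge3$, the cube-root rate is attainable if and only if $\sigma\ge p/3$. Parts (2) and (3) have the same exponent when $1\le\sigma\le p/3$. When $p/3\le\sigma<p/2$, the regime can be learned at the cube-root rate although values cannot be estimated at the root-$n$ rate over $\mathcal H$.

## 4 Discussion

The index $\sigma$ shows which nuisance functions can compensate for each other. The censoring distribution interacts only with the survival hazard. The treatment probability interacts with itself, because $\delta$ appears in the denominator of (1). Thus $s_\pi\ge p/4$ is necessary for root-$n$ estimation however smooth the other functions are.

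The results have several limits. Conditions C1 and C3 are not imposed by Xia et al. Their bound is also written with errors of survival functions, whereas we measure the error for $T$ through its hazard. We do so because (4) integrates one error against the other over time, as in Westling et al. (2024), and we make no claim in the weaker norm. The lower bounds use the freedom of the covariate density, so faster rates below the thresholds may be possible when it is smooth. We do not determine the constant multiplying $\sqrt{\log n}$, or the exact rate for the regime when $\sigma<1$ or $\sigma>p/3$. Finally, the tuning constants depend on $K_0$, and we have not studied finite-sample performance.

## Appendix A: Proofs of the upper bounds

Integrals of $\mathbb U$-valued functions are taken setwise in time, and those of $\mathbb V$-valued functions pointwise in time. All such functions are bounded and measurable in this sense, so Fubini's theorem lets integrals pass through the pairing. Every operator below is built from $B(W)$ or $B(W)^\top$ by products, linear combinations and averages. It therefore has a transpose of the same norm on the other space.

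We fix one treatment and one rotation, and condition on the starting values.

### A.1 The population iteration

**Lemma 1.** *The identities (3) and (4) hold.*

*Proof.* By A1, the scalar and measure components of $B_xu$ corresponding to $z$ are
$$f_z\{\pi_z\gamma+\mu+\pi_z\nu_z(0,t]\},\qquad f_z\pi_zS_z(s)G_z(s)\{\nu_z(ds)+\nu_z(s,t]\,d\Lambda_z(s)\}. \tag{9}$$
Those of $E\{r(W)|L=x\}$ are $f_z\pi_z$ and $f_z\pi_zS_zG_z\,d\Lambda_z$. Since $\nu_z^\circ(s,t]=1-S_z(t)/S_z(s)$, the first identity in (3) follows.

Fubini's theorem gives $\int S_z(s)\nu_z(s,t]\,d\Lambda_z(s)=\int(1-S_z)\,d\nu_z$. Hence the terms in $\nu_z$ cancel from $\langle v^\circ,B_xu\rangle$, leaving $\sum_z(2z-1)(\pi_z\gamma+\mu)/\delta=\gamma$. This is the second identity. Substituting both into the definition of $\psi$ gives (4). ∎

Define
$$M_\ell\phi=\phi-\kappa\Pi_\ell(gB\phi),\qquad M'_\ell\phi=\phi-\kappa\Pi_\ell(gB^\top\phi),$$
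where $(gB\phi)(x)=g(x)B_x\phi(x)$. Both operators act separately on each cube of level $\ell$ and preserve $\mathcal P_\ell$.

**Lemma 2.** *There are $K_1\ge1$ and $\rho<1$, depending only on $(K_0,p)$, such that for all large $\ell$, all $j\ge0$ and $q\in\{2,\infty\}$,*
$$\|M_\ell^j\Pi_\ell\phi\|_q\le K_1\rho^j\|\phi\|_q .$$
*The same holds for $M_\ell'$.*

*Proof.* Fix a cube $Q$. Write $b=b_Q$, and write $\operatorname{av}$ for the average over $Q$. The basis is bounded by a constant, and the coefficients of $\Pi_\ell\phi$ are $\operatorname{av}(b\phi)$. Hence $\Pi_\ell$ is bounded in both norms. For polynomials on $Q$, the coefficient norm, supremum norm and root mean square norm are uniformly equivalent. We may therefore work with coefficients.

By (9), $\Pi_\ell gB$ is block upper triangular with bounded blocks. There is one diagonal block for $(\gamma,\mu)$ and one for each $\nu_z$.

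*The scalar block.* This is
$$F=\operatorname{av}\left\{g\begin{pmatrix}f_1\pi_1&f_1\\ f_0\pi_0&f_0\end{pmatrix}\otimes bb^\top\right\}.$$
Let $\Sigma_z=\operatorname{av}(gf_zbb^\top)$, whose eigenvalues lie in $[K_0^{-2},K_0]$. Freezing $\pi_0,\pi_1$ at the centre of $Q$ changes $F$ to
$$F_0=\begin{pmatrix}\Sigma_1/\pi_0&0\\0&\Sigma_0\end{pmatrix}(\Xi\otimes I),\qquad \Xi=\begin{pmatrix}\pi_0\pi_1&\pi_0\\ \pi_0&1\end{pmatrix}.$$
Since $\det\Xi=\pi_0\delta\ge K_0^{-2}$, both factors are uniformly positive definite. So $F_0$ is self-adjoint in the inner product defined by $\Xi\otimes I$, with eigenvalues at least some $c>0$. They are at most $2K_0$, which bounds the Euclidean operator norm of $F_0$.

Thus $I-\kappa F_0$ has norm at most $1-\kappa c$ in that inner product. By C3, $F-F_0\to0$ uniformly in $Q$. For large $\ell$, the norm of $I-\kappa F$ is therefore at most $1-\kappa c/2$.

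*The measure blocks.* Each acts on a vector of measures by
$$(V\nu)(ds)=D(s)\nu(ds)+H(ds)\,\nu(s,t].$$
Here $D(s)=\operatorname{av}\{gf_z\pi_zS_z(s)G_z(s)bb^\top\}$ is symmetric, with eigenvalues in $[K_0^{-5},K_0]$. The variation of the matrix measure $H$ is at most $da$, where $a(s)=K\operatorname{av}\{1-S_z(s)\}$ is continuous, nondecreasing and bounded.

Let $|\nu|$ be the Euclidean variation measure, and use the equivalent norm $\|\nu\|_\lambda=\int e^{\lambda a}\,d|\nu|$. By Fubini's theorem,
$$\int e^{\lambda a(s)}|\nu|(s,t]\,da(s)\le\lambda^{-1}\|\nu\|_\lambda .$$
With $\lambda=2K_0^5$, the norm of $I-\kappa V$ is at most $1-\kappa K_0^{-5}/2$.

*Conclusion.* All diagonal blocks are uniform strict contractions in equivalent norms. The $j$th power of the triangular operator thus has norm at most $K(1+j)\rho_0^j$ for some $\rho_0<1$. This proves the claim for $M_\ell$. On polynomials, $M'_\ell$ is the transpose of $M_\ell$ under the pairing $\operatorname{av}\langle\cdot,\cdot\rangle$, which is the sum of the pairings of the coefficients. Its powers therefore satisfy the same bound, up to a constant. ∎

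Let $J_0$ be the least integer with $K_1\rho^{J_0}\le\vartheta$. Define the deterministic errors by
$$\epsilon_0=u^{(0)}-u^\circ,\quad \epsilon_j=M_{\ell_j}\epsilon_{j-1},\qquad \epsilon'_0=v^{(0)}-v^\circ,\quad \epsilon'_j=M'_{\ell_j}\epsilon'_{j-1}.$$
An omitted step index means $j=mJ$. Superscripts $\nu$ and $\alpha$ select the corresponding components.

**Lemma 3.** *All $\epsilon_j,\epsilon'_j$ are uniformly bounded. For $q\in\{2,\infty\}$,*
$$\|\epsilon\|_q\le Ke_q(\epsilon_0),\quad \|\epsilon^\nu\|_q\le Ke_q(\epsilon_0^\nu),\quad \|\epsilon'\|_q\le Ke_q(\epsilon'_0),\quad \|\epsilon'^{\alpha}\|_q\le Ke_q(\epsilon_0'^{\alpha}).$$

*Proof.* With $\phi^\perp=\phi-\Pi_\ell\phi$, we have
$$M_\ell^j\phi=M_\ell^j\Pi_\ell\phi+\phi^\perp-\kappa\sum_{i=0}^{j-1}M_\ell^i\Pi_\ell(gB\phi^\perp).$$
Lemma 2 gives
$$\|M_\ell^j\phi\|_q\le K_1\rho^j\|\phi\|_q+K\|\phi^\perp\|_q. \tag{10}$$
Let $\phi$ be the error on entering level $\ell$. All earlier corrections belong to $\mathcal P_\ell$, so $\phi^\perp=\epsilon_0-\Pi_\ell\epsilon_0$. Take $j=J$ in (10) and iterate over levels. This proves the first bound. With $q=\infty$ it also gives boundedness at the end of every level, and (10) then covers the intermediate steps. The argument for $\epsilon'$ is identical.

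The measure components of $B_xu$ depend only on those of $u$. So $\epsilon^\nu$ is unchanged if the scalar components of $\epsilon_0$ are set to zero, and the first bound implies the second. Likewise, the scalar components of $B_x^\top v$ depend only on $\alpha$, which gives the fourth bound. ∎

### A.2 The sampling noise

Write $u^{(j)}-u^\circ=\epsilon_j+\xi_j$ and $v^{(j)}-v^\circ=\epsilon'_j+\xi'_j$. By (3) and (5),
$$\xi_j(x)=\kappa\sum_{i\le j}(\mathbb P_i-P)\{\Phi_{ji}(x,L)\varrho_i(O)\},\qquad \varrho_i(O)=r(W)-B(W)u^{(i-1)}(L). \tag{11}$$
Here $P$ integrates over $O$ only, and $\Phi_{ji}(x,x')$ is the deterministic operator
$$y\mapsto\big[M_{\ell_j}\cdots M_{\ell_{i+1}}\{\Pi_{\ell_i}(\cdot,x')y\}\big](x).$$
It vanishes unless $x$ and $x'$ share a cube of level $\ell_i$. By Lemma 2, each complete level in the product contributes a factor at most $\vartheta$, and there are at most two incomplete levels. Hence
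$$\|\Phi_{ji}(x,x')\|\le K\vartheta^{\ell_j-\ell_i}2^{p\ell_i}. \tag{12}$$

The noise contains point masses and need not be small in total variation, so we control it through the pairing. For a bounded random element $w$ of $\mathbb V$, put
$$[w]=\sup_{\|y\|\le1}\{E\langle w,y\rangle^2\}^{1/2},$$
where $y\in\mathbb U$ is nonrandom. Define $[\cdot]$ for random elements of $\mathbb U$ symmetrically.

**Lemma 4.** *There is a number $\Omega\le K\omega^{1/2}\exp\{K\log^2(1+\omega)\}$ such that*
$$E\langle w,\xi_j(x)\rangle^2\le\Omega^2[w]^2$$
*for all $j,x$ and all $w$ independent of the second fold. The symmetric statement holds for $\xi_j'$. In particular, $[\xi'(x)]\le\Omega$.*

*Proof.* Let $a_j$ be the smallest constant that can replace $\Omega^2$ at step $j$. Then $a_0=0$. Fix an observation value $o$ with covariate $x'$, and let $B$ be the operator $B(W)$ at $o$. By Lemma 3, $\varrho_i(o)$ is a bounded deterministic element minus $B\xi_{i-1}(x')$. For $\Phi=\Phi_{ji}(x,x')$ we have $[B^\top\Phi^\top w]\le3\|\Phi\|[w]$. Therefore
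$$E\langle w,\Phi\varrho_i(o)\rangle^2\le K\|\Phi\|^2(1+a_{i-1})[w]^2. \tag{13}$$

Paired with $w$, the terms of (11) are martingale differences given $w$. By (12) and C1, $P\|\Phi_{ji}(x,L)\|^2\le K2^{p\ell_i}$. Adding the variances gives
$$a_j\le K\sum_{i\le j}\frac{2^{p\ell_i}}{n_i}(1+a_{i-1}),\qquad\text{and so}\qquad 1+a_j\le\prod_{i\le j}\Big(1+\frac{K2^{p\ell_i}}{n_i}\Big)$$
by induction.

Since $h\ge n^{-2}$, all batch sizes tend to infinity. If $\ell_i=2m-d$, then $2^{p\ell_i}/n_i\le K\omega2^{-d/2}$. We may thus take
$$1+\Omega^2=\prod_{d\ge0}(1+K\omega2^{-d/2})^J .$$
The logarithm of this product is at most $K\omega$. When $\omega>1$, it is also at most $K\log^2(1+\omega)$: the first $O\{\log(1+\omega)\}$ factors each contribute $O\{\log(1+\omega)\}$, and the others contribute $O(1)$ in total. This gives the bound on $\Omega$. Exchanging the two spaces proves the statement for $\xi'_j$. ∎

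Let $\mathcal F$ be any class of differences $d_\eta-d_{\eta'}$ that vanish outside a set $\mathcal X$. The functions $d_\eta$ and $1-d_\eta$ are such differences, because constant rules are linear regimes. Halfspaces form a VC class. The uniform entropy maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) therefore gives, for a fixed function $H$ and an average $\mathbb P$ of $n'$ independent copies of $(X,O)$,
$$E\sup_{d\in\mathcal F}|(\mathbb P-P)\{d(X)H(X,O)\}|\le K\big[P\{I(X\in\mathcal X)H^2\}/n'\big]^{1/2}. \tag{14}$$

**Lemma 5.** *Let $\mathbb P_*$ average over the fourth fold, and let $\hat\psi$ be the fitted score. Put $\zeta(x)=\|\epsilon(x)\|+\|\epsilon'(x)\|+\Omega$. Then*
$$E\sup_{d\in\mathcal F}|\mathbb P_*\{d(L)(\hat\psi-\psi^\circ)\}|\le K\int_{\mathcal X}\big(\|\epsilon'^\alpha\|\|\epsilon\|+\|\epsilon'\|\|\epsilon^\nu\|\big)dx+\frac{K(1+\Omega)}{\sqrt n}\Big(\int_{\mathcal X}\zeta^2dx\Big)^{1/2}.$$

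*Proof.* Split $\mathbb P_*$ as $(\mathbb P_*-P)+P$. For a fixed observation,
$$\hat\psi-\psi^\circ=\langle\iota-B^\top v^\circ,\epsilon+\xi\rangle+\langle\epsilon'+\xi',r-Bu^\circ\rangle-\langle\epsilon'+\xi',B(\epsilon+\xi)\rangle .$$
Its root mean square over the training folds is at most $K(1+\Omega)\zeta(x)$, by Lemmas 3 and 4. For the term with two noises, apply Lemma 4 with $w=B^\top\xi'(x)$. Applying (14) conditionally on the training folds now bounds the contribution of $\mathbb P_*-P$.

By (4), the contribution of $P$ is, up to sign,
$$\int d\,g\,\langle\epsilon',B_x\epsilon\rangle\,dx+\int d\,\langle w,\xi\rangle\,dx+\int d\,\langle\xi',gB_x\epsilon\rangle\,dx,\qquad w=gB_x^\top(\epsilon'+\xi'). \tag{15}$$
The triangular form (9) bounds the first integral by the first term in the lemma.

For the second integral, $w$ is independent of the second fold and $[w(x)]\le K\zeta(x)$. Insert (11). Attach to each observation in batch $i$ an auxiliary point $X$, uniform on the cube of level $\ell_i$ containing $L$, and put
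$$H_i(X,O)=2^{-p\ell_i}\langle w(X),\Phi_{mJ,i}(X,L)\varrho_i(O)\rangle .$$
The $i$th term is the average, over the auxiliary points, of $\kappa(\mathbb P_i-P)\{d(X)H_i(X,O)\}$.

Condition on $w$ and the earlier batches, and apply Jensen's inequality and (14). Then use (12), (13) and the fact that $X$ has density at most $K_0$. The expected supremum of the $i$th term is at most
$$Kn_i^{-1/2}\vartheta^{2m-\ell_i}(1+\Omega)\Big(\int_{\mathcal X}\zeta^2dx\Big)^{1/2}.$$
Finally, $\sum_i n_i^{-1/2}\vartheta^{2m-\ell_i}\le Kn^{-1/2}$. The third integral in (15) is handled in the same way, with the spaces exchanged and the deterministic function $gB_x\epsilon$ in place of $w$. ∎

### A.3 Proofs of the theorems

*Proof of Theorem 1.* The difference $\hat S_M-S^*-\mathbb W$ is a sum of eight terms of the form in Lemma 5, with weights at most one. Take $\mathcal X=[0,1]^p$. By the Cauchy–Schwarz inequality and Lemma 3, each has conditional expected supremum at most
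$$K\{e_\alpha(e_\gamma+e_\nu)+(e_\alpha+e_\beta)e_\nu\}+Kn^{-1/2}(1+\Omega)(e_++\Omega).$$
By Lemma 4 this is at most $K\mathcal R_n$, which proves the expectation bound. For random starting values, apply Markov's inequality to each term conditionally on its own starting values. ∎

*Proof of Theorem 2.* Hölder smoothness is preserved by products, exponentials, integration over time, and reciprocals of functions bounded away from zero. By (1) and (2), uniformly in time,

- $\alpha^\circ$ has smoothness $\min(s_f,s_\pi)$;
- $(\gamma^\circ,\mu^\circ)$ has smoothness $\min(s_\pi,s_T)$;
- the density of $\nu^\circ$ has smoothness $s_T$;
- $\beta^\circ$ has smoothness $\min(s_f,s_\pi,s_C)$.

For a component $\phi$ of smoothness $s_0$, Taylor's theorem gives $\|\phi-\Pi_\ell\phi\|_\infty\le K2^{-\ell\min(s_0,k+1)}$. Since $\vartheta^m=h^{k+1}$, it follows that $e_2(\phi)\le e_\infty(\phi)\le Kh^{\min(s_0,k+1)}$. Thus $e_+\to0$ and
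$$e_\alpha(e_\gamma+e_\nu)+e_\beta e_\nu\le K(h^\sigma+h^{k+1}). \tag{16}$$
The same bound holds with $e_\infty$ in place of $e_2$.

We have $k+1>p/2$, and $E\sup_\eta|\mathbb W|\le Kn^{-1/2}$ by (14). Parts (1) and (2) now follow from Theorem 1.

In part (3), the last term of $\mathcal R_n$ is at most $n^{-1/2+Kc_0^2+o(1)}$. Choose $c_0$ with $Kc_0^2<1/2-\sigma/p$. The dominant term is then $h^\sigma\asymp n^{-\sigma/p}\exp\{-(c_0\sigma/p)\sqrt{\log n}\}$. ∎

*Proof of Theorem 4(1) and (2).* If $\|\eta-\eta_0\|\le\tau$, then $d_\eta-d_{\eta_0}$ vanishes outside
$$\mathcal X=\{x:|(1,x^\top)\eta_0|\le\tau\sqrt{p+1}\}.$$
This set has volume at most $K\tau$. Indeed, either the slope part of $\eta_0$ has norm at least $1/(4\sqrt p)$, or $|(1,x^\top)\eta_0|\ge1/2$ on the whole cube. In particular $S^*$ is continuous in $\eta$, and (14) gives
$$E\sup_{\|\eta-\eta_0\|\le\tau}|\mathbb W(\eta)-\mathbb W(\eta_0)|\le K\sqrt{\tau/n}. \tag{17}$$

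For part (1), uniform consistency, compactness and uniqueness imply $\hat\eta\to\eta^{opt}$ in probability. By Theorem 2(1) and the maximizing properties of $\hat\eta$ and $\eta^{opt}$,
$$\mathbb W(\eta^{opt})+o_p(n^{-1/2})\le\hat S_M(t;\hat\eta)-S^*(t;\eta^{opt})\le\mathbb W(\hat\eta)+o_p(n^{-1/2}).$$
Now use (17) and the central limit theorem.

For part (2), let $D_n=\hat S_M-S^*$. Here $\Omega\le K$. Apply Lemma 5 on $\mathcal X$, Lemma 3 with $q=\infty$, (16) and (17). They give
$$E\sup_{\|\eta-\eta^{opt}\|\le\tau}|D_n(\eta)-D_n(\eta^{opt})|\le K(\sqrt{\tau/n}+\tau\tau_n). \tag{18}$$
The regret of $\hat\eta$ is at most $D_n(\hat\eta)-D_n(\eta^{opt})$. By (8) and Markov's inequality,
$$P(\tau/2<\|\hat\eta-\eta^{opt}\|\le\tau)\le K\{(\tau_n/\tau)^{3/2}+\tau_n/\tau\}.$$
Summing over $\tau=2^jb\tau_n$, $j\ge1$, gives $P(\|\hat\eta-\eta^{opt}\|>b\tau_n)\le K/b$ for $b\ge1$. The regret bound follows from (18) at $\tau=b\tau_n$. ∎

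## Appendix B: Proofs of the lower bounds

We use priors with matching moments, as in Lepski et al. (1999). The priors are placed on the covariate density, in the spirit of the rough-design literature cited in Section 1. The construction makes the observed density affine in the random parameter, while the target is not a polynomial in it.

### B.1 A family of IV survival models

Put $\Gamma_0=\frac32e^{-t}-\frac12e^{-5t/4}\in(0,1)$. Define a baseline law of $W$ given $L=x$ as follows. Let $f_1=1/2$, $\pi_1=3/4$ and $\pi_0=1/4$. Given $(Z,A)$, let $T$ and $C$ be independent exponential variables, with rate 1 for $C$. The rate of $T$ is

- $1$ when $(Z,A)=(1,1)$;
- $5/4$ when $(Z,A)=(0,1)$;
- $-t^{-1}\log\{\Gamma_0-c_1(x_1-1/2)\}$ when $A=0$, for a small fixed $c_1>0$.

For small $y=(y_f,y_\pi,y_T,y_C)$, multiply this law by
$$1+y_f(2Z-1)+y_\pi Z(4A-3)+ZA\big[y_T\{N(t)-\tilde T\wedge t\}-y_C\{N_C(t)-\tilde T\wedge t\}\big]. \tag{19}$$
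The added terms are bounded and have mean zero, so the result is a probability law.

**Lemma 6.** *For any sufficiently small measurable $y(x)$, this law arises from a model satisfying A1–A7. In that model,*
$$P\{T^*(0)>t|L=x\}=\Gamma_0-c_1(x_1-1/2),\qquad P\{T^*(1)>t|L=x\}=\Gamma\{y(x)\}.$$
*For a small vector $\varepsilon$ with positive entries, uniformly over $|w|\le1$,*
$$\Gamma(w\varepsilon)=\Gamma_0+w\Gamma_1(\varepsilon)+\Gamma_2(\varepsilon)\{w^2+O(\|\varepsilon\|)\},$$
*where $\Gamma_1$ is linear and*
$$\Gamma_2(y)=(e^{-t}-e^{-5t/4})\Big(\frac34y_fy_\pi+\frac98y_\pi^2\Big)+te^{-t}\Big(\frac32y_fy_T+\frac94y_\pi y_T+\frac{3t}4y_Ty_C\Big).$$

*Proof.* Put $D(s)=1+y_f+y_\pi-(y_T-y_C)s$. In the stratum $Z=A=1$ and for $s\le t$, the failure and censoring subdensities are $\frac38e^{-2s}\{D(s)+y_T\}$ and $\frac38e^{-2s}\{D(s)-y_C\}$. The probability of being in this stratum and at risk is $\frac38e^{-2s}D(s)$. Hence
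$$f_1=\frac{1+y_f}2,\quad \pi_1=\frac34\Big(1+\frac{y_\pi}{1+y_f}\Big),\quad \lambda_T=1+\frac{y_T}{D(s)},\quad \lambda_C=1-\frac{y_C}{D(s)}. \tag{20}$$
The two hazards in (20) refer to this stratum and to $s\le t$. All other hazards, and $\pi_0$, are unchanged.

We next construct the latent model given $L$. Let $U$ be Bernoulli with mean $\bar u=\pi_0/(1-\delta)$, independent of $Z$. Using an independent coin, set $A=Z$ with probability $\delta$ and $A=U$ otherwise. Then A5 and A7 hold, and the treatment probabilities are $\pi_0,\pi_1$.

Let $p_z$ be the required density of $T$ in stratum $(z,1)$. Give $T^*(1)$ the density $p_0$ when $U=1$, and the density
$$\frac{\pi_1p_1-\bar up_0}{\delta(1-\bar u)}$$
when $U=0$. The latter integrates to one because $\pi_1=\bar u+\delta(1-\bar u)$. It is nonnegative for small $y$, since $\pi_1p_1(s)\ge\{3/4-O(\|y\|)\}e^{-s}$ and $\bar up_0(s)\le\{5/8+O(\|y\|)\}e^{-s}$.

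Give $T^*(0)$ its baseline distribution. Generate both counterfactual times independently of $(Z,A)$ given $(L,U)$, set $T^*(z,a)=T^*(a)$, and generate $C$ independently of everything else given $(Z,L,A)$. This model satisfies A1–A7 and has the required observed law.

By (1) and (20),
$$\Gamma(y)=e^{-5t/4}+\Big[\exp\Big\{-t-y_T\int_0^t\frac{ds}{D(s)}\Big\}-e^{-5t/4}\Big]\Big\{1+\frac1{2+3y_\pi/(1+y_f)}\Big\}.$$
This is analytic near zero. To second order, the exponential and the last factor are
$$e^{-t}\Big\{1-ty_T+ty_T(y_f+y_\pi)+\frac{t^2}2y_Ty_C\Big\},\qquad \frac32-\frac34y_\pi+\frac34y_fy_\pi+\frac98y_\pi^2 .$$
Substitution gives $\Gamma_2$.

On the $y_T$ axis, $\Gamma=\Gamma_0-\frac32te^{-t}y_T$ exactly. When $y_T=0$, $\Gamma$ depends only on $(y_f,y_\pi)$, and it is constant if also $y_\pi=0$. So every monomial of degree at least two in its power series is divisible by one of the five monomials of $\Gamma_2$. Their coefficients in $\Gamma_2$ are positive, which gives the stated remainder. ∎

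### B.2 Two indistinguishable priors

In this appendix, $h\le n^{-c}$ denotes the scale of the construction. Let $\mathcal Q$ be a family of at least $n^c$ disjoint boxes, each of volume at most
$$v_n=n^{-1}\exp(-2\sqrt{\log n}).$$
Divide each box into two equal halves. Let $\phi_Q$ be a smooth function with compact support inside the first half, with $|\phi_Q|\le1$ and with derivatives of order $j$ of size $O(h^{-j})$. Put $\varepsilon=c_2(h^{s_f},h^{s_\pi},h^{s_T},h^{s_C})$, so that $\Gamma_2(\varepsilon)\asymp h^\sigma$.

Given $\theta_Q\in[0,1/2]$, set $g=1+\theta_Q$ on the first half of $Q$ and $g=1-\theta_Q$ on the second. On $Q$ put
$$y(x)=\frac{\phi_Q(x)}{1+\theta_Q}\,\varepsilon .$$
Outside the boxes take $g=1$ and $y=0$. Call the resulting law $P_\theta$.

Along $y=w\varepsilon$, (20) shows that each of $f,\pi,\lambda_T,S_C$ differs from its baseline by its own entry of $\varepsilon$ times a function of $w$. That function vanishes at zero and has uniformly bounded derivatives of each order. Thus $P_\theta\in\mathcal H$ when $c_2$ is small and $K_0$ is large. By Lemma 6, on $Q$,
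$$g\{\Gamma(y)-\Gamma_0\}=\Gamma_1(\varepsilon)\phi_Q+R,\qquad R=\Gamma_2(\varepsilon)\Big\{\frac{\phi_Q^2}{1+\theta_Q}+O(n^{-c})\Big\}. \tag{21}$$
Set $R=0$ outside the boxes.

**Lemma 7.** *Suppose that a real parameter satisfies, uniformly in $\theta$,*
$$F(P_\theta)=F_0+F_1\Big\{\frac1{|\mathcal Q|}\sum_{Q\in\mathcal Q}\frac1{1+\theta_Q}+O(n^{-c})\Big\},$$
*where $F_0,F_1$ do not depend on $\theta$. For large $n$, every estimator has error at least $|F_1|e^{-K\sqrt{\log n}}$ with probability at least $1/4$ under some $P_\theta$.*

*Proof.* Let $q=\lceil\sqrt{\log n}\rceil+1$. Under each prior the $\theta_Q$ are independent, and $2q\theta_Q$ is a Binomial$(q,1/2)$ variable. It is conditioned to be even under the first prior and odd under the second. The two expectations of a function $H(\theta_Q)$ differ by
$$2^{1-q}\sum_{j=0}^q(-1)^j\binom qjH\Big(\frac j{2q}\Big).$$
This vanishes for polynomials of degree less than $q$. For $H(\theta)=1/(1+\theta)$, use the identity
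$$\sum_{j=0}^q(-1)^j\binom qj\frac1{a+j}=\frac{q!}{a(a+1)\cdots(a+q)}$$
with $a=2q$. The difference is $2^{1-q}/\binom{3q}q\ge16^{-q}$.

Since $16^q=n^{o(1)}$ and $|\mathcal Q|\ge n^c$, Chebyshev's inequality shows that $F$ concentrates around two centres separated by at least $|F_1|16^{-q}$. Under each prior, its distance from the centre is $o_p(|F_1|16^{-q})$.

The probability of each box does not depend on $\theta$. Within $Q$, both $g$ and $gy=\phi_Q\varepsilon$ are affine in $\theta_Q$. By (19), so is the density of an observation. Given the box memberships, the likelihood therefore factorizes over boxes. Each factor is a polynomial in $\theta_Q$ of degree at most the number of observations in $Q$.

The two mixture densities thus agree whenever every box contains fewer than $q$ observations. The complementary event has probability at most
$$\sum_Q\{n\operatorname{vol}(Q)\}^q\le n(nv_n)^{q-1}\le n^{-1}.$$
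So the two error probabilities of any test between the mixtures sum to at least $1-n^{-1}$. Apply this to the test that chooses the centre nearer to the estimator. Under one mixture, the estimation error is at least $|F_1|16^{-q}/4$ with probability at least $1/2-o(1)$. ∎

### B.3 Proof of Theorem 3

After recoding if necessary, $\{d_\eta=1\}$ contains an open subcube of $[0,1]^p$. Take $h=1/\lceil v_n^{-1/p}\rceil$, and let $\mathcal Q$ be the grid cubes of side $h$ inside this subcube. There are of order $h^{-p}$ of them. Let the $\phi_Q$ be rescaled copies of one nonzero bump.

Integrating (21) shows that $S^*(t;\eta)$ has the form in Lemma 7, with $F_1\asymp h^\sigma$. This gives the bound $n^{-\sigma/p}e^{-K\sqrt{\log n}}$.

For the parametric bound, take $g=1$ and compare $y=0$ with $y=(0,0,cn^{-1/2},0)$. By (19), the chi-squared divergence for one observation is at most $Kc^2/n$. For small $c$, the two sample laws are within $1/2$ in total variation. Their values differ by order $n^{-1/2}$, so the two-point testing argument completes the proof. ∎

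### B.4 Proof of Theorem 4(3)

Write $x=(x_1,\bar x)$ and put $H=\max(h,h^\sigma)\log n$. Choose the largest $h$ that is the reciprocal of an integer and satisfies $2Hh^{p-1}\le v_n$. Then
$$h=n^{-1/\{p-1+\min(\sigma,1)\}-o(1)}.$$
Use the boxes $[1/2-H,1/2+H]\times\bar Q$, where $\bar Q$ runs over the grid cubes of side $h$ in $[0,1]^{p-1}$. Halve them in the $x_2$ direction, and take
$$\phi_Q(x)=\chi\{(x_1-1/2)/H\}\,\bar\phi_Q(\bar x).$$
Here $\chi$ is a smooth cutoff supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. The $\bar\phi_Q$ are rescaled copies of a nonzero bump that is orthogonal to all affine functions. By (21), the conditional treatment effect multiplied by $g$ is
$$c_1g(x)(x_1-1/2)+\Gamma_1(\varepsilon)\sum_Q\phi_Q(x)+R(x). \tag{22}$$

Let $\eta_0$ represent the rule $I\{x_1\ge1/2\}$, and put $\tau=\|\eta-\eta_0\|$. For $\tau$ below a small constant $\tau_0$, the rule $d_\eta$ is $I\{x_1\ge1/2+a(\bar x)\}$ for an affine function $a$. The correspondence between $\eta$ and $a$ is bi-Lipschitz. We bound the contribution of each term of (22) to $S^*(t;\eta)-S^*(t;\eta_0)$.

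- The first contributes at most $-c\tau^2$. For $\tau<\tau_0$ this follows by integrating over $x_1$ and using $g\ge1/2$. For $\tau\ge\tau_0$ it follows from $g\ge1/2$ and compactness.
- The second contributes $o(1)\tau^2$. For $\tau\ge\tau_0$ this holds because $\varepsilon\to0$. For $\tau<\tau_0$, it equals $-\Gamma_1(\varepsilon)\sum_Q\int\bar\phi_Q\,X(a)\,d\bar x$, where $X(b)=\int_0^b\chi(s/H)\,ds$. Orthogonality to affine functions and $|X''|\le K/H$ bound it by $K\|\varepsilon\|\tau^2h^2/H$. It is exactly zero when $\sup|a|\le H/2$.
- The third contributes at most $Kh^\sigma\tau$ in absolute value.

When $\sup|a|\le H/2$, we have the exact formula
$$S^*(t;\eta)-S^*(t;\eta_0)=-\int\Big(\frac{c_1}2ga^2+Ra\Big)d\bar x, \tag{23}$$
with $g$ and $R$ evaluated at $x_1=1/2$. This is a uniformly strongly concave quadratic in the coefficients of $a$. Its maximizer $a^{opt}$ has norm $O(h^\sigma)=o(H)$, so it lies in this region.

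Outside the region, $\tau\ge cH$. The three bounds then give $S^*(t;\eta)\le S^*(t;\eta_0)-c\tau^2$ for large $n$. Thus $a^{opt}$ represents the global maximizer $\eta^{opt}$. Condition (8) follows inside the region from strong concavity, and outside it from $\|\eta-\eta^{opt}\|\le2\tau$. Hence every $P_\theta$ belongs to $\mathcal H_2$ when $K_0$ is large.

Differentiating (23) in the intercept gives $c_1\int ga^{opt}d\bar x=-\int R\,d\bar x$. Since $g-1$ integrates to zero on every $\bar Q$,
$$\int a^{opt}d\bar x=-c_1^{-1}\int R\,d\bar x+O(h^{1+\sigma}).$$
By (21), this parameter has the form in Lemma 7 with $|F_1|\asymp h^\sigma$. It is a Lipschitz function of $\eta^{opt}$ near $\eta_0$, and that function extends to a Lipschitz function on $\mathbb R^{p+1}$. Every estimator of $\eta^{opt}$ therefore has error at least $ch^\sigma e^{-K\sqrt{\log n}}$ with probability at least $1/4$ under some $P_\theta$. ∎

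## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Brandt, A. (1977). Multi-level adaptive solutions to boundary-value problems. *Math. Comp.* 31, 333–390.

Cheng, Y. and Yang, S. (2024). Inference for optimal linear treatment regimes in personalized decision-making. arXiv:2405.16161.

Cui, Y. and Tchetgen Tchetgen, E. (2021). A semiparametric instrumental variable approach to optimal treatment regimes under endogeneity. *J. Amer. Statist. Assoc.* 116, 162–173.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Jiang, R., Lu, W., Song, R. and Davidian, M. (2017). On estimation of optimal treatment regimes for maximizing $t$-year survival probability. *J. R. Stat. Soc. B* 79, 1165–1185.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

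Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

Kundu, R., Flory, J., Hennessy, S. and Ertefaie, A. (2026). Optimal treatment policy estimation for recurrent events with a competing terminal event: an instrumented difference-in-differences approach. arXiv:2606.04134.

Lee, Y., Kennedy, E. H. and Mitra, N. (2023). Doubly robust nonparametric instrumental variable estimators for survival outcomes. *Biostatistics* 24, 518–537.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

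Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Park (2026). Work on the expected conditional covariance under rough design, as cited in arXiv:2612.45279.

Qiu, H., Carone, M., Sadikova, E., Petukhova, M., Kessler, R. C. and Luedtke, A. (2021). Optimal individualized decision rules using instrumental variable methods. *J. Amer. Statist. Assoc.* 116, 174–191.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

Rotnitzky, A., Smucler, E. and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. *Biometrika* 108, 231–238.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

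Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *J. R. Stat. Soc. B* 80, 531–550.

Westling, T., Luedtke, A., Gilbert, P. B. and Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. *J. Amer. Statist. Assoc.* 119, 1541–1553.

Xia, J., Zhan, Z. and Zhang, J. (2022). Doubly robust estimation of optimal treatment regimes for survival data using an instrumental variable. arXiv:2210.05538.

Zhang, Y., Liu, L. and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
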